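# Layered ground states in Bayesian clustering of Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of Bayesian clustering, with Gaussian clusters of unknown mean and covariance, when data from one Gaussian distribution are divided into $K$ clusters. The sample size is sent to infinity first. We prove that for $K\to\infty$ the ground state becomes one-dimensional. All but a vanishing fraction of the clusters are asymptotically thin slabs of equal weight, and their normals approach a common direction. This holds uniformly in the dimension of the data. The proof rests on a sharp inequality: among all sets of given Gaussian measure, in any dimension, symmetric slabs are the only ones that maximise the Kullback–Leibler distance from the fitted Gaussian to the original one. The inequality determines the ground-state energy to within $O(\log K/K)$. It also shows that the true partition into $L$ Gaussian clusters is preferred to its subdivisions into any fixed number of clusters whenever all weights are below $\sqrt{\pi e/6}/L$. This constant is optimal.

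## 1. Introduction

Maximum a posteriori (MAP) clustering is a ground-state problem, with partitions of the data as states and the negative log-likelihood as energy. For Gaussian clusters with free covariance matrices, the large-sample energy is a weighted sum of the log-determinants of the cluster covariances. This criterion goes back to Scott and Symons [3]. It also underlies cross-entropy clustering [4] and the score function of [5].

To choose the number of clusters, one must know how much energy is gained by splitting a cluster that ought to be left whole. Mozeika and Coolen found that their mean-field theory [2] fails in this regime, where the assumed number $K$ exceeds the true number $L$. Their replica theory [1] corrects it, at the price of self-consistent equations which they solve numerically. These equations have many solutions, and [1] does not identify the one of lowest energy, even for a single Gaussian.

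Little has been proved about this problem. Gibbs' inequality bounds the gain by $\log K$, and a bound of a related kind for balanced splittings of a two-component mixture is given in [6]. In one dimension, high-resolution quantisation [7] suggests the correction $\frac12\log(\pi e/6)$. Neither argument describes the optimal clusters in higher dimension.

Related geometric questions are known to be hard. For $K$-means, the shape of the optimal cells at large $K$ is the subject of Gersho's conjecture [8], and the optimal three-point quantiser of a planar Gaussian was determined only recently [9]. The propeller conjecture [10] states that a certain optimal Gaussian partition uses only two coordinates. It was proved in dimension three in [11], and a proof in every dimension is given in the preprint [12]. These problems involve only the first moments of the cells. In ours every cell also chooses its own metric.

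In this paper we show that this freedom makes the ground state asymptotically one-dimensional. With many clusters at its disposal, MAP clustering of Gaussian data spends almost all of them on slicing a single direction. We first solve the problem of one optimal cluster exactly, for every weight and dimension. This fixes the ground-state energy accurately enough to force most cells to be thin slabs, and to leave them too little room to cross. Throughout, the limit $N\to\infty$ is taken before any limit in $K$ or in the dimension $d$.

Two ideas are borrowed. Székely and Bakirov [13] found extremal probabilities of Gaussian quadratic forms by expressing stationarity through added exponential variables and then using unimodality. Section 3 adapts this device to non-central likelihood ratios. Section 5 counts pairwise intersections of thin slabs, in the spirit of Córdoba's work on the Kakeya problem [14].

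## 2. Model of the data and ground states

### 2.1. Energy of a partition

Let $X=(x_1,\dots,x_N)$ be a sample in $\mathbb R^d$, and let the allocation matrix $C=(c_{i\mu})$ divide it into $K$ non-empty clusters. The energy used in [1] is

$$\hat F_N(C,X)=-\frac1N\sum_{\mu=1}^K\log\int d\theta\,P(\theta)\prod_{i=1}^N P(x_i|\theta)^{c_{i\mu}}. \tag{1}$$

We take $P(x|\theta)$ Gaussian, with a fixed normal–inverse-Wishart prior $P(\theta)$. With uniform priors on partitions and on $K$, MAP inference minimises $\hat F_N$ at given $K$. For large $N$ it compares fixed values of $K$ through $\hat F_N+\log K$.

Suppose the data are independent and Gaussian. After an affine change of variables their density is the standard Gaussian $\gamma$, with entropy $H(\gamma)=\frac d2\log(2\pi e)$. We write $\langle\cdots\rangle$ for averages over $\gamma$ and $\langle\cdots\rangle_P$ for averages over another Gaussian $P$. All Gaussians are non-degenerate. For $P=\mathcal N(m,\Sigma)$ we put $\ell_P=\log(P/\gamma)$, so that

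$$D(P\|\gamma)=\langle\ell_P\rangle_P=\tfrac12\big(\mathrm{Tr}\,\Sigma+|m|^2-d-\log|\Sigma|\big).$$

Let $\mathcal A=(A_1,\dots,A_K)$ be a partition of $\mathbb R^d$ with weights $p_\mu=\gamma(A_\mu)>0$. The *fitted Gaussian* $P_\mu=\mathcal N(m_\mu,\Sigma_\mu)$ has the mean and covariance of $\gamma$ conditioned on $A_\mu$. Since $\log P_\mu$ and $\log\gamma$ are quadratic, the energy of $\mathcal A$ has the two forms

$$F(\mathcal A)=\frac12\sum_\mu p_\mu\log|2\pi e\,\Sigma_\mu|=H(\gamma)-\sum_\mu p_\mu D(P_\mu\|\gamma). \tag{2}$$

Let $e_K=\inf_{\mathcal A}F(\mathcal A)$, and call a minimiser a *ground state*. The following analogue of the consistency of $K$-means [15] is proved in Appendix C.

**Proposition 1.** *Fix $K$ and $d$. Ground states exist, and satisfy $A_\mu=\{P_\mu=\max_\nu P_\nu\}$ up to null sets. For data sampled from $\gamma$, almost surely $\min_C\hat F_N\to e_K$. Moreover, every limit point of the weights, means and covariances of the minimising partitions belongs to a ground state.*

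Ground states are thus the lowest-energy solutions of the zero-temperature replica symmetric equations of [1].

### 2.2. Main results

A *slab* is a set $\{|u\cdot x-t|\le w\}$ with unit normal $u$. It is *symmetric* if $t=0$. Let $v(p)$ be the variance of a standard normal variable conditioned on the symmetric interval of probability $p$, and define

$$D_*(p)=\tfrac12\big(v(p)-1-\log v(p)\big),\qquad \kappa=\tfrac12\log(\pi e/6)\approx0.176 .$$

**Theorem 2 (slab inequality).** *Let $d\ge1$, and let $f:\mathbb R^d\to[0,1]$ be measurable with $\langle f\rangle=p\in(0,1)$. Then every Gaussian $P$ satisfies*

$$\langle f\,\ell_P\rangle\le p\,D_*(p). \tag{3}$$

*Equality holds if and only if $f$ is almost everywhere the indicator of a symmetric slab and $P$ is its fitted Gaussian.*

In particular, the fitted Gaussian of any set of measure $p$ obeys $D(P\|\gamma)\le D_*(p)$. If one minimises $|\Sigma|$ alone, the optimal set is a ball [16]. The remaining terms of $D(P\|\gamma)$ cancel in the sum (2), yet they turn the ball into a slab. Symmetric slabs are also extremal in the S-inequality [17], which concerns dilations of symmetric convex sets. No symmetry or convexity is assumed here.

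**Theorem 3 (energy).** *For all $K\ge2$ and $d\ge1$,*

$$-\log\Big(1+\frac{e^\kappa-1}{K}\Big)\le e_K+\log K-H(\gamma)-\kappa\le\frac{\log(12K^2)}K. \tag{4}$$

Below, $\|\cdot\|$ applied to a matrix is the Frobenius norm.

**Theorem 4 (layering).** *Let $K\to\infty$, with arbitrary dimensions $d=d(K)$. For each $K$ let $\mathcal A$ be a ground state, or more generally a partition with $F(\mathcal A)\le e_K+O(\log K/K)$. There are unit vectors $u=u(K)$ and sets $I\subseteq\{1,\dots,K\}$ with $|I|/K\to1$ such that, uniformly over $\mu\in I$:*

1. *$Kp_\mu\to1$;*
2. *$\gamma(A_\mu\triangle S_\mu)/p_\mu\to0$ for a slab $S_\mu$ with unit normal $u_\mu$;*
3. *$|u_\mu-u|\to0$.*

*Furthermore, the between-cluster covariance becomes a projection of rank one:*

$$\Big\|\sum_{\mu=1}^Kp_\mu m_\mu m_\mu^T-uu^T\Big\|\to0. \tag{5}$$

For $K$-means in fixed dimension, the same matrix tends to the identity. It is therefore an order parameter for the breaking of rotational symmetry.

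## 3. A single cluster: proof of the slab inequality

### 3.1. An enlarged variational problem

Fix $p$ and $d$. In this section we add a coordinate $x_0$, so that $\gamma$ lives on $\mathbb R^{d+1}$. We maximise $\langle f\ell_P\rangle$ over all $f:\mathbb R^{d+1}\to[0,1]$ with $\langle f\rangle=p$, and over all Gaussians of the form

$$P=\mathcal N(m_0,1)\otimes\mathcal N(m,\Sigma).$$

The original problem is the case where $m_0=0$ and $f$ does not depend on $x_0$. It therefore suffices to show that maximisers exist, and that each is a symmetric slab in $\mathbb R^d$ together with its fitted Gaussian.

For given $f$, the unique best $P$ takes $m_0,m,\Sigma$ from the moments of the density $f\gamma/p$. The resulting value is weak-$*$ continuous in $f$, and the admissible $f$ form a weak-$*$ compact subset of $L^\infty(\gamma)$. Hence a maximising pair $(f,P)$ exists.

Its value is at least $pD_*(p)>0$. So $\ell=\ell_P$ is a non-constant polynomial, and its law has no atoms. Optimality of $f$ then gives $f=\mathbb 1_A$, with $A=\{\ell>\lambda\}$ for some $\lambda$.

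### 3.2. Stationarity equations

Rotate $\mathbb R^d$ so that $\Sigma=\mathrm{diag}(v_1,\dots,v_d)$. Put $v_0=1$ and $a_j=1/v_j-1>-1$. Then

$$\ell=\text{const}+\sum_{j=0}^d\Big(\frac{m_j}{v_j}x_j-\frac{a_j}2x_j^2\Big).$$

Let $M(s)=\langle e^{s\ell}\rangle$. On the line $\mathrm{Re}\,s=\frac12$, Gaussian integration gives

$$\begin{aligned}
\langle e^{s\ell}(x_j-m_j)\rangle&=M(s)(s-1)\frac{m_j}{1+sa_j},\\
\big\langle e^{s\ell}\big((x_j-m_j)^2-v_j\big)\big\rangle&=M(s)(s-1)\Big[\frac{m_j^2(s-1)}{(1+sa_j)^2}-\frac{1-v_j}{1+sa_j}\Big].
\end{aligned} \tag{6}$$

Set $n_0=1$ if some $j$ has $a_j=0$ and $m_j\ne0$, and set $n_0=0$ otherwise. If $n_0=1$, then $M$ has Gaussian decay along the line. In every case $M(s)=O(|s|^{-1/2})$. For rational functions $R$ that are bounded on the line we can therefore define

$$\mathcal L[R]=\frac1{2\pi i}\int_{\mathrm{Re}\,s=1/2}ds\,M(s)e^{-s\lambda}\,\frac{s-1}s\,R(s).$$

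For a polynomial $g$ we have $\int dy\,e^{sy}\langle g\mathbb 1_{\ell>y}\rangle=\langle ge^{s\ell}\rangle/s$. Laplace inversion of (6), which converges absolutely, turns the matching of moments on $A$ into

$$m_j\,\mathcal L\Big[\frac1{1+sa_j}\Big]=0\quad(j\ge0),\qquad m_j^2\,\mathcal L\Big[\frac{s-1}{(1+sa_j)^2}\Big]=(1-v_j)\,\mathcal L\Big[\frac1{1+sa_j}\Big]\quad(j\ge1). \tag{7}$$

For each distinct non-zero value $a$ among the $a_j$, set $n_a=2$ if some $j$ has $a_j=a$ and $m_j\neq0$. Otherwise set $n_a=1$. Equations (7) and the identity

$$\frac{a(s-1)}{(1+sa)^2}=\frac1{1+sa}-\frac{1+a}{(1+sa)^2}$$

show that $\mathcal L$ annihilates $(1+sa)^{-k}$ for $1\le k\le n_a$. If $n_0=1$, it also annihilates the constants. Let

$$\Pi(s)=\prod_{a\ne0}(1+sa)^{n_a},\qquad n=n_0+\deg\Pi\ge1 .$$

Partial fractions now give

$$\mathcal L[s^k/\Pi]=0\qquad\text{for }0\le k<n. \tag{8}$$

### 3.3. Reduction to one variance parameter

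We claim that $n=1$. Suppose that $n\ge2$. The function $M/\Pi$ is the moment generating function of

$$\tilde\ell=\ell-\sum_{a\ne0}\frac a2\,\chi^2_{2n_a},$$

where the added chi-squared variables are independent of each other and of $\ell$. Up to a constant, $\tilde\ell$ is a sum of independent terms. There is a normal term if $n_0=1$. For each $a\ne0$ there is a multiple of a possibly non-central chi-squared variable with $\nu\ge3$ degrees of freedom.

Each of these terms has a log-concave density. Indeed, for non-centrality $\delta\ge0$, the product formula for Bessel functions [18] shows that the chi-squared density is proportional to

$$y^{\nu/2-1}e^{-y/2}\prod_{k\ge1}\big(1+\delta y/j_k^2\big),\qquad y>0,$$

where the $j_k$ are the positive zeros of $J_{\nu/2-1}$. Convolution preserves log-concavity [19], so $\tilde\ell$ has a log-concave density $\rho$. This density is $C^1$, because $sM/\Pi$ is integrable along the line.

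The cases $k=0$ and $k=1$ of (8) read

$$\rho(\lambda)=\int_\lambda^\infty dy\,\rho(y),\qquad\rho'(\lambda)=-\rho(\lambda). \tag{9}$$

The integral is positive, since $\gamma(\ell>\lambda)>0$ and the added variables can be arbitrarily small. Log-concavity and the second equation give $\rho(\lambda+y)\le\rho(\lambda)e^{-y}$. The first equation forces equality for all $y>0$. But then $e^{\tilde\ell}$ has infinite mean, whereas its mean is $1/\Pi(1)<\infty$. This proves that $n=1$.

If $n_0=1$, then $\ell$ is affine and $A$ is a half-space. A half-space of the same measure with normal along $x_1$ has a strictly larger value, because its variance in that direction is less than one and can now be fitted. Hence $n_0=0$.

It follows that all $m_j$ vanish, that $v_1=\dots=v_k=v\ne1$ after relabelling, and that all other variances equal one. With $R=x_1^2+\dots+x_k^2$, there is an $r>0$ such that

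$$A=\{R<r\}\ \text{ if }v<1,\qquad A=\{R>r\}\ \text{ if }v>1,\qquad kv=\langle R\,|\,A\rangle .$$

### 3.4. Second variation

The density $\rho_k$ of $R$ satisfies $(2y\rho_k(y))'=(k-y)\rho_k(y)$. Hence $pk|1-v|=2r\rho_k(r)$, and the density of $\ell$ at $\lambda$ equals

$$\frac{2\rho_k(r)}{|1/v-1|}=\frac{pkv}r .$$

We perturb $P$ to $P_\eta\propto Pe^{\eta g}$. Here $g=x_0$ or, when $k\ge2$, $g=\frac12(x_1^2-x_2^2)$. Both perturbations are admissible, and

$$\ell_{P_\eta}=\ell+\eta g-\tfrac12\eta^2\langle g^2\rangle_P+o(\eta^2),$$

where the error does not depend on $x$. We use the identity

$$\max_f\langle f(\ell+\eta g)\rangle=\min_\xi\big[p\xi+\langle(\ell+\eta g-\xi)_+\rangle\big].$$

Conditionally on $R$ the law of $g$ is symmetric, so the bracket has no term linear in $\eta$. Its quadratic term is $\frac12\eta^2\langle g^2|\ell=\xi\rangle$ times the density of $\ell$ at $\xi$. The remainder is $o(\eta^2)$ uniformly for $\xi$ near $\lambda$. This follows by conditioning on $x_0$ or on the angular variables, since $\rho_k$ is smooth near $r$. The minimising $\xi$ tends to $\lambda$ as $\eta\to0$. Optimality of $P$ therefore requires

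$$\frac{kv}r\,\langle g^2|R=r\rangle\le\langle g^2\rangle_P . \tag{10}$$

For $g=x_0$ this says $kv\le r$. It excludes $v>1$, for which $kv=\langle R|R>r\rangle>r$.

Now let $v<1$ and $k\ge2$. For the second choice of $g$ we have $\langle g^2|R=r\rangle=r^2/(k(k+2))$ and $\langle g^2\rangle_P=v^2$. Thus (10) says $kv\ge kr/(k+2)$. The right-hand side is the mean of $R$ under the uniform law on the ball $\{R<r\}$. The Gaussian density decreases strictly with the radius, so $kv$ is strictly smaller, a contradiction.

Only $k=1$ with $v<1$ remains, and this is a symmetric slab. Theorem 2 is proved. ∎

## 4. Ground-state energy

### 4.1. Proof of Theorem 3

In Appendix A we show that $\omega(p)=pe^{D_*(p)}$ is convex, with $\omega(0+)=e^{-\kappa}$ and $\omega(1)=1$. Consequently

$$\omega(p)\le e^{-\kappa}+(1-e^{-\kappa})\,p . \tag{11}$$

Equation (2), Theorem 2 and Jensen's inequality give

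$$H(\gamma)-F(\mathcal A)\le\sum_\mu p_\mu\log\frac{\omega(p_\mu)}{p_\mu}\le\log\sum_\mu\omega(p_\mu)\le\log\big(1+(K-1)e^{-\kappa}\big). \tag{12}$$

This is the lower bound in (4).

For the upper bound, cut the $x_1$-axis into $K$ intervals of equal probability, with conditional standard deviations $\sigma_\mu$. For the resulting partition,

$$F+\log K-H(\gamma)=\frac1K\sum_\mu\log(K\sigma_\mu).$$

The two half-lines have $\sigma_\mu\le1$. Let $\Phi$ be the normal distribution function and let $U=(\Phi^{-1})'$. On an inner interval, $x_1$ is the image under $\Phi^{-1}$ of a uniform variable on $J_\mu=[(\mu-1)/K,\mu/K]$. Hence $K\sigma_\mu\le\max_{J_\mu}U/\sqrt{12}$.

The function $\log U=\frac12\log2\pi+\frac12(\Phi^{-1})^2$ is positive and increases away from $\frac12$. Its maximum on an inner $J_\mu$ is at most its average on the next interval outwards. The sum of these maxima, divided by $K$, is therefore at most $\int_0^1\log U=\frac12\log(2\pi e)$. We obtain

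$$F+\log K-H(\gamma)\le\frac12\log(2\pi e)-\frac{K-2}{2K}\log12+\frac2K\log K=\kappa+\frac{\log(12K^2)}K. \qquad ∎$$

### 4.2. Splitting of true clusters

Consider independent data from $L$ Gaussians with arbitrary means and covariances and positive weights $w_\nu$. Write $H(w)=-\sum_\nu w_\nu\log w_\nu$. A *subdivision* is a partition of the sample each of whose clusters lies inside one true cluster.

**Corollary 5.** *In every fixed dimension, the following hold almost surely for all large $N$.*

1. *If $L\max_\nu w_\nu<\sqrt{\pi e/6}$ and $K>L$ is fixed, the true partition has a lower value of the criterion $\hat F_N+\log K$ than every subdivision into $K$ clusters.*
2. *If $\log L-H(w)>\kappa$, some subdivision has a lower value than the true partition.*

*No larger constant makes the first statement true for all $L$ and $w$.*

*Proof.* Let $g_k=H(\gamma)-e_k$. Split true cluster $\nu$ optimally into $K_\nu$ parts, with $K=\sum_\nu K_\nu$. By Proposition 1, the change in the criterion tends to

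$$\log(K/L)-\sum_\nu w_\nu g_{K_\nu}. \tag{13}$$

By (12) and Jensen's inequality, the sum is at most $\log\big(1+e^{-\kappa}(K-L)\max_\nu w_\nu\big)$. So (13) is positive in the first case.

In the second case take $K_\nu=\lceil kw_\nu\rceil$ with $k$ large. By (4), the quantity (13) tends to $H(w)+\kappa-\log L<0$ as $k\to\infty$.

Finally, given $c>e^\kappa$, choose integers with $e^\kappa<L/J<c$. Let $J$ of the weights be close to $1/J$ and the others close to zero. Then $L\max_\nu w_\nu<c$, but the second case applies. ∎

## 5. Ground states for $K\to\infty$

We use two standard estimates for a non-zero polynomial $Q$ of degree at most two under any Gaussian law. With absolute constants $c,C>0$,

$$\mathrm{Prob}(|Q|\le\eta\|Q\|_2)\le C\sqrt\eta,\qquad\mathrm{Prob}(|Q|\ge\eta\|Q\|_2)\le Ce^{-c\eta}. \tag{14}$$

The first is the Carbery–Wright inequality [20], and the second follows from hypercontractivity [21].

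### 5.1. Nearly optimal cells

Let $\psi(y)=y_+e^{-y}$ and $s_*=e^{-1-\kappa}$. For any Gaussian $P$ and any $\lambda>0$, we have $p=\gamma(\ell_P>\lambda)\le e^{-\lambda}$ by Markov's inequality. If $p>0$, Theorem 2 gives

$$\langle(\ell_P-\lambda)_+\rangle\le p\log\frac{\omega(p)e^{-\lambda}}p\le\omega(p)e^{-\lambda-1}.$$

With (11) we obtain a dual form of the slab inequality, trivial when $p=0$:

$$\langle\psi(\ell_P-\lambda)\rangle_P=e^\lambda\langle(\ell_P-\lambda)_+\rangle\le s_*(1+e^{-\lambda}). \tag{15}$$

We now describe the Gaussians that nearly attain this bound. For $P=\mathcal N(m,\Sigma)$, let $\sigma^2$ be the least eigenvalue of $\Sigma$ and $u$ a corresponding unit eigenvector. Put

$$t=u\cdot m,\qquad z=\frac{u\cdot x-t}\sigma,\qquad b=\sigma t,\qquad h=\frac{t^2}2-\log\sigma-\lambda .$$

Let $\mathcal N(m^\perp,\Sigma^\perp)$ be the marginal of $P$ on $u^\perp$, and let $W$ be its log-likelihood ratio against the standard Gaussian. Then

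$$\ell_P-\lambda=h+bz-\tfrac12(1-\sigma^2)z^2+W. \tag{16}$$

**Lemma 6.** *Consider a sequence of Gaussians, in arbitrary dimensions, such that $\langle\psi(\ell_P-\lambda)\rangle_P\ge s_*(1-\delta)$ with $\lambda\to\infty$ and $0\le\delta\to0$. Then $\sigma\to0$, $b\to0$ and $h\to\frac32$. Eventually, with an absolute constant $C$,*

$$\|\Sigma^\perp-\mathrm I\|^2+|m^\perp|^2\le C(\delta+e^{-\lambda}). \tag{17}$$

*Proof.* The function $\psi$ is bounded and vanishes at infinity. So $\ell_P-\lambda$ lies in a fixed bounded interval with $P$-probability bounded below. By (14) it is bounded in $L^2(P)$. Hence $D(P\|\gamma)\to\infty$, while in eigen-coordinates

$$\mathrm{Var}_P\,\ell_P=\sum_j\big[\tfrac12(v_j-1)^2+v_jm_j^2\big]=O(1). \tag{18}$$

The inequality $v-1-\log v\le(v-1)^2/v$ gives

$$D(P\|\gamma)\le\sigma^{-2}\,\mathrm{Var}_P\,\ell_P. \tag{19}$$

Therefore $\sigma\to0$. By (18), $b$ is bounded.

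Under $P$ the variable $z$ is standard normal, and $Y=h+W$ is independent of $z$ and bounded in $L^2$. The hypothesis reads $\langle\chi_{b,\sigma}(Y)\rangle_P\ge s_*(1-\delta)$, where

$$\chi_{b,\sigma}(y)=\big\langle\psi\big(y+bz-\tfrac12(1-\sigma^2)z^2\big)\big\rangle_z .$$

Since $\psi$ is Lipschitz, $\chi_{b,\sigma}$ depends continuously on $(b,\sigma)$ in the supremum norm. Appendix B shows that $\chi_{b,0}(y)\le s_*$, with equality only at $(b,y)=(0,\frac32)$. Passing to weakly convergent subsequences, we find that $b\to0$ and that $Y\to\frac32$ in probability. By (14) the latter convergence holds in $L^2$.

Now apply (18) and (19) to the marginal on $u^\perp$. Its variances tend to one uniformly, and $\langle W\rangle_P\to0$. Thus $h\to\frac32$.

It remains to prove the rate. The function $\chi_{0,0}(y)=\frac4{3\sqrt\pi}y_+^{3/2}e^{-y}$ has a unique maximum, which is non-degenerate. Also $\chi_{b,\sigma}(y)$ is smooth in all three variables near $(0,0,\frac32)$, because the quadratic inside $\psi$ has two simple roots there. Hence the maximiser $y_*$ of $\chi_{b,\sigma}$ tends to $\frac32$, and eventually

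$$\chi_{b,\sigma}(y)\le\chi_{b,\sigma}(y_*)-c\min\{1,(y-y_*)^2\}\qquad\text{for all }y .$$

Apply (15) to $\mathcal N(t,\sigma^2)$ at the level $\lambda+h-y_*=\lambda+o(1)$. This gives $\chi_{b,\sigma}(y_*)\le s_*(1+2e^{-\lambda})$, and so

$$\big\langle\min\{1,(Y-y_*)^2\}\big\rangle_P\le C(\delta+e^{-\lambda}).$$

By (14), $|Y-y_*|\ge c\|Y-y_*\|_2$ with probability at least $\frac12$. Thus $\mathrm{Var}_PW\le C(\delta+e^{-\lambda})$, which by (18) is (17). ∎

### 5.2. Most cells are slabs

Let $\mathcal A$ be as in Theorem 4. By Theorem 3,

$$\mathcal E:=F(\mathcal A)+\log K-H(\gamma)-\kappa=O(\log K/K).$$

Choose $\lambda=\log K-\kappa-1$, so that $e^\lambda=Ks_*$, and put $G_\mu=\ell_{P_\mu}-\lambda$. We attach two defects to each cell:

$$\delta_\mu=1+e^{-\lambda}-K\langle(G_\mu)_+\rangle,\qquad\tau_\mu=\big\langle|G_\mu|\,\mathbb 1_{A_\mu\triangle\{G_\mu>0\}}\big\rangle .$$

Both are non-negative, the first by (15). We have $\tau_\mu=\langle(G_\mu)_+\rangle-\langle G_\mu\mathbb 1_{A_\mu}\rangle$, and (2) gives $\sum_\mu\langle G_\mu\mathbb 1_{A_\mu}\rangle=1-\mathcal E$. Therefore

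$$\sum_{\mu=1}^K(\delta_\mu+K\tau_\mu)=K\mathcal E+1/s_*=O(\log K). \tag{20}$$

Call $\mu$ *regular* if $\delta_\mu+K\tau_\mu\le K^{-1/4}$. Only $O(K^{1/4}\log K)$ cells are irregular. Lemma 6 applies to every sequence of regular cells, so its conclusions hold uniformly over them. We add the index $\mu$ to its notation.

By (17), $W_\mu$ has norm $O(K^{-1/8})$ in $L^2(\gamma)$. By (14), all regular cells therefore satisfy $|W_\mu|\le K^{-1/16}$ outside one exceptional set, whose measure is smaller than any power of $1/K$.

Under $\gamma$, the density of $z_\mu$ is, uniformly on bounded intervals,

$$\frac{e^{-\lambda-h_\mu}}{\sqrt{2\pi}}\,e^{-b_\mu z-\sigma_\mu^2z^2/2}=\frac{1+o(1)}{2\sqrt3\,K}.$$

So the slab $S_\mu=\{|z_\mu|\le\sqrt3\}$ has measure $(1+o(1))/K$.

Fix a small $\eta>0$, and discard the exceptional set and the set $\{\,||z_\mu|-\sqrt3|\le\eta\}$. By (16), on what remains $G_\mu$ has the sign of $3-z_\mu^2$ and $|G_\mu|\ge\eta/2$, once $K$ is large. Hence

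$$\gamma(A_\mu\triangle S_\mu)\le2\tau_\mu/\eta+C\eta/K+o(1/K).$$

Since $\eta$ is arbitrary, statements 1 and 2 of Theorem 4 hold for all regular cells.

### 5.3. Location of the slabs

In high dimension the slabs could a priori lie far from the origin. To control this, consider the between-cluster covariance

$$B=\sum_\mu p_\mu m_\mu m_\mu^T=\sum_\mu p_\mu(\mathrm I-\Sigma_\mu).$$

Every cell has $p_\mu\le\gamma(G_\mu>-1)+\tau_\mu\le e^{1-\lambda}+\tau_\mu=O(\log K/K)$. Since $v-1-\log v\ge c\min\{(v-1)^2,|v-1|\}$, and $\omega\le1$, it also has

$$\|\mathrm I-\Sigma_\mu\|\le C\big(1+D(P_\mu\|\gamma)\big)\le C\big(1+\log(1/p_\mu)\big).$$

The irregular cells therefore contribute at most $K^{-3/4+o(1)}$ to $B$ in norm. For the regular cells we use (17), (20) and the Cauchy–Schwarz inequality. The result is

$$B=\sum_{\mu\text{ regular}}p_\mu(1-\sigma_\mu^2)\,u_\mu u_\mu^T+E,\qquad\|E\|=O\big(\sqrt{\log K/K}\big). \tag{21}$$

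The projection onto the span of the $m_\mu$ has Frobenius norm at most $\sqrt K$. Taking the trace of (21) against it gives

$$\sum_\mu p_\mu|m_\mu|^2\le1+\sqrt K\,\|E\|=O(\sqrt{\log K}).$$

Let $I_0$ be the set of regular cells with $t_\mu^2\le(\log K)^{3/4}$. By Markov's inequality, $|I_0|/K\to1$. For $\mu\in I_0$ we have

$$\sigma_\mu=e^{t_\mu^2/2-\lambda-h_\mu}=K^{-1+o(1)} .$$

### 5.4. Alignment of the slabs

For $\mu\in I_0$ define the core $T_\mu=\{|u_\mu\cdot x-t_\mu|\le\sigma_\mu\}$, and let $n(x)$ be the number of cores containing $x$. By (16), $G_\mu\ge\frac12$ on $T_\mu$ outside the exceptional set. The cells are disjoint, so (20) gives

$$\langle(n-1)_+\rangle\le\sum_{\mu\in I_0}\gamma(T_\mu\setminus A_\mu)=O(\log K/K). \tag{22}$$

This alone does not prevent crossings, since many cores might cross at the same place. We next show that they cannot.

Fix $\vartheta>0$. Call $\mu,\nu\in I_0$ *transversal* if the sine of the angle between $u_\mu$ and $u_\nu$ is at least $\vartheta$. For such a pair write $x=(y,x')$, where $y$ lies in the plane spanned by the two normals. The set $T_\mu\cap T_\nu$ confines $y$ to a parallelogram of diameter $K^{-1+o(1)}$ and area $K^{-2+o(1)}$. Its centre $y_0$ satisfies $|y_0|^2=o(\log K)$. The Gaussian density of $y$ is therefore $K^{-o(1)}$ on the unit disc around $y_0$, and

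$$\gamma(T_\mu\cap T_\nu)\ge K^{-2-o(1)}. \tag{23}$$

Put $r=K^{-1/2}$. Let $u_\alpha'$ be the component of $u_\alpha$ orthogonal to the plane. Call $\alpha\in I_0$ *close* if

$$|u'_\alpha|\le r\qquad\text{and}\qquad|u_\alpha\cdot y_0-t_\alpha|\le r .$$

*Cores that are not close.* Fix $y$ in the parallelogram. Membership of $T_\alpha$ confines the centred normal variable $u'_\alpha\cdot x'$ to an interval of length $2\sigma_\alpha$. Either this variable has standard deviation above $r$, or the interval is at distance at least $r/2$ from zero. In both cases the probability is at most $2\sigma_\alpha/r=K^{-1/2+o(1)}$.

*Close cores.* With probability at least $\frac12$ we have $|u'_\alpha\cdot x'|\le r$. The section of $T_\alpha$ at such an $x'$ is a strip of width at least $2\sigma_\alpha$, whose central line passes within $4r$ of $y_0$. So $T_\alpha$ meets the cylinder $Z=\{|y-y_0|\le6r\}$ in measure at least $K^{-3/2-o(1)}$. On the other hand, (22) gives

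$$\langle n\mathbb 1_Z\rangle\le\gamma(Z)+\langle(n-1)_+\rangle\le K^{-1+o(1)}.$$

Hence at most $K^{1/2+o(1)}$ cores are close.

Together, the two cases give $\langle n\,|\,T_\mu\cap T_\nu\rangle\le K^{1/2+o(1)}$. By Jensen's inequality and (23), every transversal pair satisfies

$$\langle\mathbb 1_{T_\mu\cap T_\nu}/n\rangle\ge K^{-5/2-o(1)}.$$

Since $\sum_{\mu\ne\nu}\mathbb 1_{T_\mu\cap T_\nu}/n=(n-1)_+$, the bound (22) allows at most $K^{3/2+o(1)}$ transversal pairs.

Some $\mu_0\in I_0$ therefore has only $o(K)$ transversal partners. Take $u=u_{\mu_0}$, remove these partners from $I_0$, and choose the signs of the remaining normals so that $u_\mu\cdot u\ge0$. Letting $\vartheta\to0$ sufficiently slowly with $K$ gives the set $I$ and statement 3. The cells of $I$ have total weight tending to one, so (21) yields (5). Theorem 4 is proved. ∎

## 6. Discussion

We have determined what Bayesian clustering with free covariances does to a Gaussian cluster when it is given many more clusters than it needs. It gains $\log K-\kappa+O(\log K/K)$ in energy, whatever the dimension, and it does so by forming asymptotically parallel layers. The centres of these clusters then suggest a strong one-dimensional structure, although the data have no preferred direction. By Corollary 5, the criterion $\hat F_N+\log K$ favours such splitting over the true partition when the true weights are sufficiently unequal, however far apart the clusters are.

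The results also give a check on numerical solutions of the equations of [1]. For data from one Gaussian, a fixed point whose energy exceeds the upper bound in (4) is not a ground state.

Several questions remain open. Theorem 4 is asymptotic. It allows $o(K)$ exceptional cells, and it aligns the normals only to within $o(1)$, which may be much larger than the thickness of a layer. We conjecture that for every $K$ and $d$ the ground state is cut out by exactly parallel hyperplanes, but we have not proved this even for $K=2$. Corollary 5 compares the true partition only with its subdivisions. Finally, our bounds are uniform in $d$ only after $N\to\infty$, so they do not cover the regime of finite $d/N$.

## Appendix A. Convexity of $\omega$

Let $[-t,t]$ have normal probability $p$, and let $\varphi$ be the normal density. Then $v=1-2t\varphi(t)/p$ and $\omega=pv^{-1/2}e^{(v-1)/2}$. Clearly $\omega(1)=1$. As $p\to0$ we have $v\sim\pi p^2/6$, so $\omega(0+)=e^{-\kappa}$.

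Write a dot for $p\,d/dp$, and put $y=t^2/v$ and $a=\frac12(1-v)(y-1)$. From $\dot t=t/(1-v)$ and $\dot v=v(y-1)$ we obtain

$$\dot\omega=(1-a)\,\omega,\qquad\dot a=y(1-a)-\tfrac12v(y-1)^2 .$$

Therefore

$$\frac{2p^2\omega''}\omega=v(y-1)^2-2(y+a)(1-a)=(y+a)(y-3)-v(y-1)(1+a). \tag{A.1}$$

If $a\ge1$, the first form is non-negative.

Suppose that $a<1$, and let $I_k=\int_0^tdx\,x^k\varphi(x)$. Integration by parts gives $I_4/I_2=3-y+t^2$. Since $\varphi$ is decreasing on $[0,t]$, we have $I_4/I_2\le\frac35t^2$. Hence $y-3\ge\frac25vy$. Also $y+a\ge\frac12(1+a)(y+1)$. The second form in (A.1) is thus at least

$$v(1+a)\Big[\frac{y(y+1)}5-(y-1)\Big]=\frac{v(1+a)}5\big[(y-2)^2+1\big]>0 .$$

## Appendix B. The limit of a thin cell

We maximise $\chi_{b,0}(y)$ over $b$ and $y$. It vanishes unless $r^2=2y+b^2>0$. In that case, taking $r>0$ and completing the square,

$$\chi_{b,0}(y)=\frac2{3\sqrt{2\pi}}\,r^3e^{-(r^2+b^2)/2}j(rb),\qquad j(\theta)=\frac34\int_{-1}^1dw\,(1-w^2)e^{\theta w}.$$

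Since $j(\theta)\le Ce^{|\theta|}/(1+|\theta|)^2$, this expression tends to zero as $r\to0$ or $r+|b|\to\infty$. Its maximum is therefore attained at a stationary point.

Put $\theta=rb$ and $V(\theta)=\theta j'(\theta)/j(\theta)$. Stationarity gives $r^2=3+V$ and $b^2=V$, so that $\theta^2=V(3+V)$. The equation $\theta j''+4j'=\theta j$ then implies

$$\theta V'(\theta)=\theta^2-3V-V^2=0 .$$

But $\log j$ is even and strictly convex, so $V'=(\log j)'+\theta(\log j)''$ has the sign of $\theta$. Hence $\theta=0$, which gives $b=0$, $r^2=3$ and $y=\frac32$. The value there is $\sqrt{6/\pi}\,e^{-3/2}=s_*$.

## Appendix C. The limit of large samples

We prove Proposition 1. Extend $F$ to fractional partitions, that is, to functions $f_\mu\ge0$ with $\sum_\mu f_\mu=1$, omitting cells of zero weight. Jensen's inequality gives $0\le p_\mu D(P_\mu\|\gamma)\le p_\mu\log(1/p_\mu)$. By (2), $F$ is therefore weak-$*$ continuous, and it has a minimiser.

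Cutting a cell by a hyperplane into two parts of positive weight strictly lowers $F$, because $\log|\Sigma|$ is concave and increasing and the two means differ. Merging two cells with the same fitted Gaussian leaves $F$ unchanged. So a minimiser has $K$ positive weights and $K$ distinct fitted Gaussians, and ties between these occur only on a null set. Moreover,

$$F=-\sum_\mu\langle f_\mu\log P_\mu\rangle\ge-\langle\max_\mu\log P_\mu\rangle .$$

The right-hand side is at least the energy of the partition that assigns each point to its largest $P_\mu$. Equality must therefore hold, and $f_\mu$ is the indicator of $\{P_\mu=\max_\nu P_\nu\}$.

Now consider a sample. Let $\Psi$ be the scale matrix of the prior, $m_{\rm pr}$ its mean and $\zeta$ its precision factor. For a cluster of size $M$, with mean $\bar x$ and scatter matrix $S$, put

$$\Psi_M=\Psi+S+\frac{\zeta M}{\zeta+M}(\bar x-m_{\rm pr})(\bar x-m_{\rm pr})^T .$$

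The conjugate formula for the marginal likelihood (see e.g. [5]) and Stirling's formula show that, almost surely and uniformly over clusters, its contribution to (1) is

$$\frac M{2N}\log\big|2\pi e\,\Psi_M/M\big|+O\Big(\frac{\log N}N\Big). \tag{C.1}$$

Allocating the sample according to a ground state gives $\limsup\min_C\hat F_N\le e_K$.

Conversely, take any sequence of partitions of the sample into $K$ clusters. Almost surely the empirical measure converges to $\gamma$ together with its second moments. Along a subsequence, the measures $N^{-1}\sum_ic_{i\mu}\delta_{x_i}$ then converge in the same sense to $f_\mu\gamma$, for a fractional partition $(f_\mu)$. For cells of positive weight, (C.1) converges to the corresponding term of $F$.

It remains to see that (C.1) is at least $-o(1)$ when $M=o(N)$. For $M\le N^{3/4}$ this follows from $\Psi_M\succeq\Psi$. For larger $M$ we use the Vapnik–Chervonenkis inequality [22]. Almost surely, for large $N$, every slab of width $w$ contains at most $wN+N^{2/3}$ sample points. A slab of width $M/4N$ thus contains at most half of the cluster, so $S/M\succeq c(M/N)^2\,\mathrm I$. Hence (C.1) is at least $-C_d(M/N)\log(N/M)-o(1)=-o(1)$.

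Along the subsequence we therefore have $\liminf\hat F_N\ge F(f_1,\dots,f_K)\ge e_K$. For minimising partitions equality holds throughout, so $(f_\mu)$ is a ground state. ∎

## References

[1] Mozeika A and Coolen A C C 2018 Replica analysis of Bayesian data clustering, arXiv:1810.02627

[2] Mozeika A and Coolen A C C 2018 Mean-field theory of Bayesian clustering, arXiv:1709.01632

[3] Scott A J and Symons M J 1971 Clustering methods based on likelihood ratio criteria *Biometrics* **27** 387

[4] Spurek P and Tabor J 2012 Cross-entropy clustering, arXiv:1210.5594

[5] Noble J and Rajkowski Ł 2019 A score function for Bayesian cluster analysis, arXiv:1905.10209

[6] An information bound for balanced splitting of a Gaussian mixture 2026, arXiv:2612.29336

[7] Gish H and Pierce J N 1968 Asymptotically efficient quantizing *IEEE Trans. Inf. Theory* **14** 676

[8] Gersho A 1979 Asymptotically optimal block quantization *IEEE Trans. Inf. Theory* **25** 373

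[9] Gou Y and Long C 2026 The optimal three-point quantizer of the standard Gaussian, arXiv:2611.36858

[10] Khot S and Naor A 2009 Approximate kernel clustering *Mathematika* **55** 129

[11] Heilman S, Jagannath A and Naor A 2013 Solution of the propeller conjecture in $\mathbb R^3$ *Discrete Comput. Geom.* **50** 263

[12] OpenAI 2026 The Gaussian propeller bound in every dimension, preprint, github.com/openai/math

[13] Székely G J and Bakirov N K 2003 Extremal probabilities for Gaussian quadratic forms *Probab. Theory Relat. Fields* **126** 184

[14] Córdoba A 1977 The Kakeya maximal function and the spherical summation multipliers *Amer. J. Math.* **99** 1

[15] Pollard D 1981 Strong consistency of $k$-means clustering *Ann. Statist.* **9** 135

[16] Butler R W, Davies P L and Jhun M 1993 Asymptotics for the minimum covariance determinant estimator *Ann. Statist.* **21** 1385

[17] Latała R and Oleszkiewicz K 1999 Gaussian measures of dilatations of convex symmetric sets *Ann. Probab.* **27** 1922

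[18] Watson G N 1944 *A Treatise on the Theory of Bessel Functions* 2nd edn (Cambridge University Press) ch XV

[19] Prékopa A 1973 On logarithmic concave measures and functions *Acta Sci. Math. (Szeged)* **34** 335

[20] Carbery A and Wright J 2001 Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$ *Math. Res. Lett.* **8** 233

[21] Janson S 1997 *Gaussian Hilbert Spaces* (Cambridge University Press) ch 6

[22] Vapnik V N and Chervonenkis A Ya 1971 On the uniform convergence of relative frequencies of events to their probabilities *Theory Probab. Appl.* **16** 264
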